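# A Sparsity Principle for Identifying ReLU Generators from a Single Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability results for deep generative models usually require the generator to be injective, at least locally, so the data must have as many dimensions as the latent space. We study piecewise linear generators with a standard Gaussian prior and any number of outputs, including one. We prove that a generator in general position is determined by its output law, up to a rotation of the latent space, among all generators with no more non-constant cells. Its non-constant part must be connected, and we show that this cannot be dropped. The result covers almost every leaky ReLU network of every depth and width. It also shows that almost every ReLU generator with one hidden layer and at least two latent variables has identifiable weights, even from one scalar output. This settles, for generic weights, the identifiability part of a question of Wu, Dimakis and Sanghavi (2019).

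## 1 Introduction

A deep generative model produces data $X=f(Z)$ by passing Gaussian noise $Z$ through a network $f$. Rotating $Z$ does not change the law of $X$. Identifiability asks whether this is the only ambiguity.

For piecewise linear $f$, Kivva et al. (2022) give a positive answer under injectivity. Wu, Dimakis and Sanghavi (2019) learn the single layer $X=\mathrm{ReLU}(WZ+b)$, where every neuron is observed. They ask whether the parameters of
$$X=A\,\mathrm{ReLU}(WZ+b)\tag{1}$$
can also be recovered. When $A$ has fewer rows than there are latent variables, $f$ is nowhere injective, and arguments that invert it are unavailable.

As a motivating example, consider a meter that records the total consumption of many devices. Each device draws power only when its demand exceeds a threshold, and the demands are correlated. We see one number per reading and never learn which devices were on. Can the distribution of that number reveal every threshold and every correlation?

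Our starting point is the sparsity principle of Xu et al. (2024) for masked latent variables. They split the data by support pattern and show that a competing representation costs at least as much as the true one, term by term. A sparsity constraint then forces equality in every term. They also glue affine maps across overlapping supports. A ReLU layer is a mask that depends on the values it masks, so a similar strategy is natural here. Their mixing is injective, however, and their piecewise linear result needs the samples grouped by mask. We have neither property, and must first extract the patterns from a scalar law.

The paper makes three contributions.

- We prove a sparsity principle for scalar piecewise linear generators (Thm. 3.1). The competing generator may have any form and any latent dimension.
- We verify its assumptions for almost every ReLU and leaky ReLU network, of any architecture (Thm. 3.3).
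- We show that, for almost every connected network, the output law determines the weights whenever the input–output map does (Thm. 3.4). This applies to model (1) (Cor. 3.5).

## 2 Problem setting

**Latent variables and observations.** Let $Z\sim N(0,I_n)$ and $X=f(Z)$. The output is scalar unless stated otherwise. We write $\equiv$ for equality in law. Hats denote a competing model, with $\hat Z\sim N(0,I_{\hat n})$.

**Generator.** A *piecewise linear generator* is a continuous function $f$, together with a finite polyhedral complex covering $\mathbb R^n$ on whose cells $f$ is affine. Cells are closed and convex. Cells of dimension $n$, $n-1$, $1$ and $0$ are *regions*, *walls*, *edges* and *vertices*.

**Live cells.** A cell is *live* if $f$ is not constant on it, and *dead* otherwise. Our measure of sparsity is the number $N(f)$ of live cells. The atoms of $X$ are the values of $f$ on dead regions. We call a non-constant $f$ *connected* if any two live regions are joined by a sequence of live regions in which consecutive ones share a wall.

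A *chain* is a sequence $\tau_1\supset\dots\supset\tau_k$ of live cells, where $\tau_1$ is a region and each cell is a facet of the previous one.

**Level flats.** For a live cell $\tau$, let $f_\tau$ be the affine extension of $f|_\tau$ to the affine hull of $\tau$. Define
$$L_\tau(t)=\{z\in\operatorname{aff}\tau: f_\tau(z)=t\},\qquad Q_\tau(t)=\min_{z\in L_\tau(t)}\|z\|^2 .$$
The function $Q_\tau$ is a quadratic polynomial with positive leading coefficient. Along a chain we set $Q_{\tau_0}=0$.

**Definition 2.1.** The generator $f$ is *identified up to rotation* by $\hat f$ if $\hat f=f\circ O^\top$ for some $O\in\mathbb R^{\hat n\times n}$ with $O^\top O=I_n$.

We use two assumptions on the true generator. The first is invariant under affine changes of the latent coordinates.

**Assumption 2.2 (Cell variability).**

- (a) Every region has a vertex and is simple, meaning that each of its vertices lies on exactly $n$ of its facets.
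- (b) The graphs of $f$ over distinct live cells have distinct affine hulls.
- (c) The value of $f$ on a dead wall between two live regions is not an atom of $X$.

The second excludes metric coincidences.

**Assumption 2.3 (General position).**

- (a) Distinct live cells have distinct polynomials $Q_\tau$. If their dimensions differ, so do the leading coefficients.
- (b) For every chain of length $k\ge2$, the polynomials $Q_{\tau_k}-Q_{\tau_{k-1}}$ and $Q_{\tau_{k-1}}-Q_{\tau_{k-2}}$ are linearly independent.
- (c) Distinct vertices have distinct norms, and the identity is the only orthogonal map that takes a wall onto a wall.

## 3 Identifiability via Counting Cells

We first treat general piecewise linear generators, then examine the hypotheses, and finally turn to networks.

### 3.1 Piecewise linear generators

**Theorem 3.1 (Identifiability from one output).** *Let $f:\mathbb R^n\to\mathbb R$ satisfy Ass. 2.2 and 2.3. Let $\hat f:\mathbb R^{\hat n}\to\mathbb R$ be any piecewise linear generator with $\hat f(\hat Z)\equiv f(Z)$. Then $N(\hat f)\ge N(f)$. Suppose in addition that*
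$$N(\hat f)\le N(f).\tag{2}$$
*Then there are a bijection $R\mapsto\hat R$ between live regions and matrices $O_R$ with orthonormal columns such that*
$$\hat R=\{\hat z:O_R^\top\hat z\in R\},\qquad \hat f=f\circ O_R^\top\ \text{ on }\hat R .\tag{3}$$
*Live regions that share a wall have the same $O_R$. If $f$ is connected, it is identified up to rotation by $\hat f$.*

The proof is in App. A.1, and the idea is as follows. The density of $X$ is a sum of Gaussian densities, one per live region, each multiplied by the probability of a polyhedral slice. These probabilities are iterated integrals of Gaussians, and such factors cannot turn one Gaussian density into another. The sum can therefore be separated into its terms.

Differentiating one term exposes the walls of its region, and repeating this reaches every live cell. Each must be matched by a cell of $\hat f$, and (2) leaves no cell unmatched. The matched cells are rigid, so they can be glued in only one way.

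For a general Gaussian prior, Ass. 2.3 holds for almost every mean and covariance.

**Proposition 3.2.** *If $f$ satisfies Ass. 2.2, then $z\mapsto f(Bz+\mu)$ satisfies Ass. 2.2 and 2.3 for almost every $(B,\mu)\in\mathbb R^{n\times n}\times\mathbb R^n$.*

### 3.2 Can sparsity or connectedness be dropped?

Neither can be dropped.

**Example 3.1.** The function $f(z)=\max(2z-2,\,1-z)$ is connected and satisfies both assumptions. Since $f(3)=f(-3)$, we get a continuous function by setting $\hat f(z)=f(z)$ for $|z|\le3$ and $\hat f(z)=f(-z)$ otherwise. The output laws agree by symmetry of $Z$. But $\hat f$ has four linear pieces and $f$ has two.

**Example 3.2.** A ReLU network with two hidden layers can compute two separate bumps on a constant background. Rotating one bump slightly changes neither the law nor the architecture. App. B shows that identifiability up to a single rotation then fails almost everywhere on an open set of weights.

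### 3.3 ReLU and leaky ReLU networks

Consider fully connected networks $f_\theta:\mathbb R^n\to\mathbb R^d$ with biases, hidden widths $n_1,\dots,n_L$, and an affine output layer. The activation is $\sigma(u)=\max(u,\alpha u)$ for a fixed $0\le\alpha<1$. We assume $n\le n_1$, since after a rotation the network ignores any further latent coordinates. There is no other restriction on the widths or on $d\ge1$.

The cells are the closures of the sets on which the signs $(+,0,-)$ of all hidden pre-activations are fixed. Call $\theta$ *regular* if every output coordinate satisfies Ass. 2.2 and 2.3 and all coordinates have the same live regions.

**Theorem 3.3 (Identifiability of the network function).**

1. *For every architecture, almost every $\theta$ is regular. If $\alpha>0$, or if $L=1$ and $n\ge2$, almost every $f_\theta$ is also connected.*
2. *Let $\theta,\hat\theta$ be regular, possibly with different architectures, and let $f_\theta$ be connected. If the output laws agree, then $\hat n=n$ and $f_{\hat\theta}=f_\theta\circ O^\top$ for an orthogonal $O$.*

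Part 2 needs no sparsity constraint, because the cell inequality of Thm. 3.1 holds in both directions. The proof is in App. A.3.

For the weights, we can also remove the regularity of the competitor. Let $\Gamma$ be the group generated by permutations of neurons within hidden layers, positive rescalings of hidden neurons, and orthogonal maps of the input.

**Theorem 3.4 (Identifiability of the weights).** *Fix an architecture. Let $\Theta_0$ be the set of $\theta$ for which $f_\theta$ is connected and determines $\theta$ up to permutations and rescalings. For almost every $\theta\in\Theta_0$, every $\hat\theta$ with the same architecture and output law lies in $\Gamma\theta$.*

Thus, for almost every connected network whose weights can be identified from input–output pairs, hiding the inputs costs only a rotation.

**Corollary 3.5 (One hidden layer).** *Let $d\ge1$ and $2\le n\le m$. For almost every $A\in\mathbb R^{d\times m}$, $W\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and every $c\in\mathbb R^d$, the law of $A\,\sigma(WZ+b)+c$ determines $(A,W,b,c)$ up to $\Gamma$, among all parameters of these sizes.*

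Both proofs are in App. A.4. With $d=1$ and $n=m$, the corollary answers the question about the meter for generic parameters: the readings determine the correlation matrix of the demands and the standardized thresholds, up to relabelling the devices.

## 4 Estimation

Identifiability gives a consistent estimator. Suppose the conclusion of Thm. 3.4 holds for $\theta$, and that $\theta$ lies in a known compact set $K$. Write $P_\vartheta$ for the law of $f_\vartheta(Z)$ and $\mathbb P_M$ for the empirical law of $M$ independent outputs. Let $\hat\theta_M$ minimize the Wasserstein distance $\mathcal W_1(\mathbb P_M,P_\vartheta)$ over $\vartheta\in K$. Then, almost surely,
$$\mathcal W_1(P_{\hat\theta_M},P_\theta)\le2\,\mathcal W_1(\mathbb P_M,P_\theta)\to0 .$$
The map $\vartheta\mapsto P_\vartheta$ is continuous, so every limit point of $\hat\theta_M$ has output law $P_\theta$ and lies in $\Gamma\theta$.

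## 5 Related Work

The closest results concern piecewise affine mixing of Gaussian latents. Kivva et al. (2022) identify a Gaussian mixture prior under weak injectivity, and the map itself under injectivity. Xu et al. (2024) extend the injective case to the degenerate Gaussians created by masks. They combine it with a sparsity argument that builds on Lachapelle et al. (2023). Balsells-Rodas et al. (2026) carry the approach of Kivva et al. to switching systems. P. Wu (2026) proves map identifiability for mixture priors and piecewise affine maps with invertible branches. All of these invert the generator on at least one region, which requires $d\ge n$. We know of no earlier identifiability result for deep ReLU generators with $d<n$.

Other work studies how to learn generators. Wu, Dimakis and Sanghavi (2019) treat a single ReLU layer and relate model (1) to nonnegative matrix factorization. Chen, Li, Li and Zhang (2023) recover polynomial generators with many outputs. Chen, Li and Li (2022) prove statistical query lower bounds for ReLU generators with one hidden layer.

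A separate literature asks when the input–output map determines the weights (Phuong and Lampert, 2020; Rolnick and Kording, 2020; Grigsby, Lindsey and Rolnick, 2023). That property is a hypothesis of Thm. 3.4. The activation complex and its generic transversality are studied by Grigsby and Lindsey (2022) and Masden (2022). We reprove the part we need.

Our analytic tools have classical sources. Basu and Ghosh (1978) use Liouville's theorem that the normal distribution function is not elementary to identify a bivariate normal from its minimum. Lemma A.1 is an instance of the independence of iterated integrals, and its proof follows the minimal-relation method of Deneufchâtel et al. (2011). The recursion over facets is a Gaussian counterpart of Schläfli's differential formula, and the frames attached to flags are those of his orthoschemes.

## 6 Conclusions and Limitations

Injectivity is not needed to identify a generic piecewise linear generator. One output already carries the geometry of every live cell, and a bound on the number of cells determines how they fit together.

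We identify the generator, not the latent value behind a given sample, which is impossible when $d<n$. The network results exclude a null set of weights, so they do not cover tied weights or zero biases. Constraint (2) counts cells of all dimensions, and we do not know whether counting regions alone suffices. The proofs use the exact law. They give no sample complexity bound or efficient algorithm, and we report no experiments.

## A Proofs

### A.1 Proof for piecewise linear generators (Theorem 3.1)

#### A.1.1 Separating Gaussian densities

Let $\Phi$ be the standard normal distribution function. For an affine function $\ell$ of $t$, write $[\ell]=(\Phi\circ\ell)'$. Then $[-\ell]=-[\ell]$, and $[\ell]=0$ if $\ell$ is constant.

A *letter* is a strictly increasing affine function $a$, and a *word* is a finite sequence of letters. Put $q_a=-(a^2-a(0)^2)/2$. Distinct letters have distinct $q_a$, and $[a]$ is a positive multiple of $e^{q_a}$. Define
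$$I_\varnothing=1,\qquad I_{aw}(t)=\int_0^te^{q_a(s)}I_w(s)\,ds,$$
and let $\mathcal A$ be the real span of these entire functions.

**Lemma A.1.** *Let $a_1,\dots,a_r$ be distinct letters and $F_1,\dots,F_r\in\mathcal A$. If $\sum_i[a_i]F_i=0$ on an open interval, then every $F_i$ is zero.*

*Proof.* The identity extends to $\mathbb R$ by analyticity. It suffices to show that the functions $e^qI_w$ are linearly independent over $\mathbb R(t)$, where $q$ ranges over polynomials with $q(0)=0$.

Suppose $\sum r_{q,w}e^qI_w=0$ is a nontrivial finite relation. Choose it with the smallest maximal word length $k$, and then with the fewest terms of length $k$. Dividing by the factor $r_{q,w_0}e^q$ of one such term, we may assume $r_{0,w_0}=1$ with $|w_0|=k$.

The derivative of the relation has no longer words and has fewer terms of length $k$. By minimality all its coefficients vanish:
$$r_{q,w}'+q'r_{q,w}+\sum_a r_{q-q_a,\,aw}=0 .\tag{4}$$
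For $|w|=k$, this says that $r_{q,w}e^q$ is constant. Hence $r_{q,w}=0$ when $|w|=k$ and $q\ne0$. If $k=0$, the relation now reads $1=0$.

Otherwise write $w_0=bw$. Equation (4) at $(q_b,w)$ becomes $r'+q_b'r+1=0$ for the rational function $r=r_{q_b,w}$. A complex pole of $r$ would give a pole of higher order in $r'$, which nothing cancels. So $r$ is a nonzero polynomial. Then $q_b'r$ has higher degree than $r'+1$, a contradiction. ∎

#### A.1.2 What the law reveals about the cells

The following definitions apply to any piecewise linear generator. Let $\mathcal V(f)$ be the finite set of values of $f$ on dead cells. For a live cell $\tau$, let $V_\tau$ be the direction space of $L_\tau(t)$, and let $p_\tau(t)$ be the point of $L_\tau(t)$ nearest to the origin.

For a live region $R$ we have $p_R(t)=\ell_R(t)e_R$, where $e_R$ is the unit gradient of $f$ on $R$ and $\ell_R$ is a letter. For a live facet $\rho$ of a live cell $\tau$, let $e_{\rho|\tau}$ be the unit vector in $V_\tau\cap V_\rho^\perp$ that points out of $\tau$. Then
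$$p_\rho=p_\tau+\ell_{\rho|\tau}\,e_{\rho|\tau},\qquad Q_\rho=Q_\tau+\ell_{\rho|\tau}^2\tag{5}$$
for an affine function $\ell_{\rho|\tau}$ of $t$. We call the functions $\ell_R$ and $\ell_{\rho|\tau}$ *offsets*. A dead facet of $\tau$ only restricts the level $t$, so
$$\tau=\{p_\tau(t)+y:\ t\in f(\tau),\ y\in V_\tau,\ \langle e_{\rho|\tau},y\rangle\le\ell_{\rho|\tau}(t)\text{ for all live facets }\rho\}.\tag{6}$$

Let $G_\tau(t)$ be the standard Gaussian measure in $V_\tau$ of the slice $\{y:p_\tau(t)+y\in\tau\}$. It is positive in the interior of the interval $f(\tau)$ and zero outside that interval. Identities between these functions are understood almost everywhere.

**Lemma A.2.** *The non-atomic part of the law of $X$ has density $\sum_R[\ell_R]G_R$, summed over live regions. On every open interval avoiding $\mathcal V(f)$, each $G_\tau$ agrees with an element of $\mathcal A$, and*
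$$G_\tau'=\sum_{\rho\text{ a live facet of }\tau}[\ell_{\rho|\tau}]\,G_\rho .\tag{7}$$

*Proof.* The density formula holds because $\langle e_R,Z\rangle$ is standard normal and independent of the projection of $Z$ on $V_R$.

Let $\psi$ be smooth with compact support avoiding $\mathcal V(f)$, and let $\varphi$ be the standard Gaussian density on $V_\tau$. Apply the divergence theorem to the field $\psi(t)\varphi(y)\,\partial_t$, in the coordinates $(t,y)$ of (6). The divergence integrates to $\int\psi'G_\tau\,dt$. Dead facets carry no flux, since $\psi$ vanishes there. A live facet $\rho$ has outer normal proportional to $(-\ell_{\rho|\tau}',e_{\rho|\tau})$ and carries flux $-\int\psi\,[\ell_{\rho|\tau}]G_\rho\,dt$.

This proves (7) in the sense of distributions. Membership in $\mathcal A$ follows by induction on $\dim\tau$. ∎

A chain has offsets $\ell_1=\ell_{\tau_1}$ and $\ell_j=\ell_{\tau_j|\tau_{j-1}}$. If none is constant, let $\varepsilon_j$ be the sign of the slope of $\ell_j$. The *word* of the chain is $(\varepsilon_1\ell_1,\dots,\varepsilon_k\ell_k)$, and its *sign* is $\varepsilon_1\cdots\varepsilon_k$. For a nonempty word $w$, put
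$$H_w=\sum_{\text{chains with word }w}\varepsilon_1\cdots\varepsilon_k\,G_{\tau_k}.$$

**Lemma A.3.** *If $f(Z)\equiv\hat f(\hat Z)$, then $H_w=\hat H_w$ for every nonempty word $w$.*

*Proof.* Work on an open interval avoiding $\mathcal V(f)\cup\mathcal V(\hat f)$. By Lemma A.2, the density is $\sum_a[a]H_a$, and $H_w'=\sum_a[a]H_{wa}$. Subtract the corresponding identities for $\hat f$, apply Lemma A.1, and induct on the length of $w$. ∎

#### A.1.3 Matching the cells

The *signature* of $f$ consists of the set of atoms of $X$ and the abstract set of live cells, with their codimensions, facet relations, offsets and ranges $f(\tau)$.

**Lemma A.4.** *Let $f$ satisfy Ass. 2.3(a), and let $f(Z)\equiv\hat f(\hat Z)$.*

1. *Every live cell $\tau$ has a live counterpart $\hat\tau$ of the same codimension with $\hat Q_{\hat\tau}=Q_\tau$. In particular, $N(\hat f)\ge N(f)$. The atoms and the finite endpoints of the ranges $f(\tau)$ lie in $\mathcal V(\hat f)$.*
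2. *If $N(\hat f)\le N(f)$, then $\tau\mapsto\hat\tau$ is an isomorphism of signatures.*

*Proof.* By (5) and Ass. 2.3(a), no offset of $f$ is constant. The word of a chain determines $Q_{\tau_j}=\ell_1^2+\dots+\ell_j^2$ for each $j$, and hence determines the chain.

Every live cell $\tau$ ends some chain. If $w$ is its word, then $\hat H_w=H_w=\pm G_\tau\ne0$. So $\hat f$ has a chain with word $w$, and we take $\hat\tau$ to be its last cell. The map $\tau\mapsto\hat\tau$ is injective because the $Q_\tau$ are distinct.

The function $\hat H_w$ is analytic off $\mathcal V(\hat f)$, while $G_\tau$ changes from positive to zero at a finite endpoint of $f(\tau)$. Such endpoints therefore lie in $\mathcal V(\hat f)$. So do the atoms, since the laws agree.

Under the constraint in part 2, the injection is a bijection. Hence $\hat f$ also satisfies Ass. 2.3(a), and the argument applies in both directions. Chains correspond to chains with equal words, so facet relations are preserved.

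For corresponding chains, $H_w=\hat H_w$ now has one term on each side. Since the $G$'s are nonnegative and not identically zero, the signs agree and $G_\tau=\hat G_{\hat\tau}$. The ranges therefore agree. Comparing the signs of successive initial segments of a chain shows that the offsets agree too. ∎

#### A.1.4 Gluing the cells and concluding

**Lemma A.5.** *Let $f$ satisfy Ass. 2.2 and 2.3, and let $\hat f$ have an isomorphic signature. Then (3) and the conclusions after it in Thm. 3.1 hold.*

*Proof.* A *flag* is a chain of length $n$, so it ends in a live edge. The edges at a vertex of a cell span the directions of that cell. Every live cell thus has a live edge at each vertex, and every chain extends to a flag.

A flag gives an orthonormal basis $e_1=e_{\tau_1}$, $e_j=e_{\tau_j|\tau_{j-1}}$ of $\mathbb R^n$. The corresponding chain of $\hat f$ gives orthonormal vectors $\hat e_1,\dots,\hat e_n$. Associate with the flag the matrix $O$ defined by $Oe_j=\hat e_j$.

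*Step 1: changing only $\tau_k$, with $k<n$, preserves $O$.* Only the vectors with indices $k$ and $k+1$ change. Mark the second flag with stars and put $p_{\tau_0}=0$. By (5),
$$\ell_ke_k+\ell_{k+1}e_{k+1}=p_{\tau_{k+1}}-p_{\tau_{k-1}}=\ell_k^*e_k^*+\ell_{k+1}^*e_{k+1}^* .$$
The same identity holds for the hatted vectors, with the same offsets. Applying $O$ and subtracting gives
$$\ell_k^*\,(Oe_k^*-\hat e_k^*)+\ell_{k+1}^*\,(Oe_{k+1}^*-\hat e_{k+1}^*)=0 .$$
By Ass. 2.3(b), the functions $\ell_k^*$ and $\ell_{k+1}^*$ are linearly independent. Both vectors in parentheses therefore vanish.

*Step 2: for $n\ge2$, changing only $\tau_n$ preserves $O$.* Let $\pi=\tau_{n-1}$. Since $V_\pi$ is a line, each live edge $\rho$ of $\pi$ has $e_{\rho|\pi}=\pm e$ for a fixed $e$. This divides these edges into at most two *sides*.

The cell $\hat\rho$ has no live facet. By (6), $V_{\hat\rho}$ lies in its lineality space, which is shared by all faces of $\hat\pi$. It follows that all the spaces $V_{\hat\rho}$ coincide. Hence $\hat e_{\hat\rho|\hat\pi}=\pm\hat e$ for a fixed $\hat e$. We must show that the two divisions into sides agree.

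In either model, (6) shows that a nonempty side is the graph of the minimum of its offsets. The ranges of its members cover $f(\pi)$ and have disjoint interiors. The two models have the same ranges, so they use the same number of sides. If that number is one, we are done.

Otherwise, let $\rho,\rho^*$ be on opposite sides of $\pi$, with ranges that share a point $t_0$ interior to $f(\pi)$. Suppose their counterparts were on the same side. Then $t_0$ would be an endpoint of both ranges, and $\ell_{\rho|\pi}(t_0)=\ell_{\rho^*|\pi}(t_0)$. The points $p_\rho(t_0)$ and $p_{\rho^*}(t_0)$ would be vertices of equal norm, by (5). They are distinct because $t_0$ is interior, contradicting Ass. 2.3(c).

So every such pair is on opposite sides in both models. These pairs connect all live edges of $\pi$, since both sides cover $f(\pi)$. The divisions therefore agree.

*Step 3: all flags in a live region $R$ give the same matrix $O_R$.* For $n=1$ there is one flag, so let $n\ge2$. As $R$ is simple, the flags ending in a given edge correspond to the orderings of the $n-1$ facets containing it. Adjacent transpositions and Step 1 show that $O$ depends only on the edge.

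Any two edges at a vertex of $R$ lie in a common two-dimensional face. By Step 2, the live edges at a vertex $v$ share one matrix $O_v$.

If $v,v^*$ are joined by a live edge, then $O_v=O_{v^*}$. If they are joined by a dead edge, take the two-dimensional face spanned by it and a live edge at $v$. This face is live, so it has a live edge at $v^*$, and Step 2 again gives $O_v=O_{v^*}$. The vertex graph of a pointed polyhedron is connected, which proves the claim.

The matrix $O_R$ sends $e_R$ and every $e_{\rho|R}$ to their counterparts. The offsets and ranges agree, so (6) gives (3).

*Step 4: live regions $R,R^*$ sharing a wall $\omega$ have the same matrix.* If $\omega$ is live, this is Step 1 with $k=1$.

If $\omega$ is dead, consider the facet $\hat\omega=\{\hat z:O_R^\top\hat z\in\omega\}$ of $\hat R$. By Ass. 2.2(c), the value of $\hat f$ there is not an atom. The region on its other side is therefore live, say $\hat S$ with $S\ne R$. By (3), we also have $\hat\omega=\{\hat z:O_S^\top\hat z\in\omega^*\}$ for a facet $\omega^*$ of $S$.

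Both $\omega$ and $\omega^*$ have vertices, so the lineality space of $\hat\omega$ equals both $\ker O_R^\top$ and $\ker O_S^\top$. Thus $O_S^\top O_R$ is orthogonal and takes $\omega$ onto $\omega^*$. Ass. 2.3(c) gives $O_S=O_R$ and $\omega^*=\omega$. Hence $S=R^*$.

*Step 5: the connected case.* All $O_R$ now equal one matrix $O$. The functions $\hat f$ and $f\circ O^\top$ have the same live regions and agree on them. Elsewhere both have zero gradient almost everywhere. Their difference is continuous and piecewise linear, has zero gradient almost everywhere, and vanishes somewhere. It is therefore zero. ∎

Lemmas A.4 and A.5 prove Thm. 3.1. ∎

### A.2 Proof of general position (Proposition 3.2)

Ass. 2.2 is preserved when $B$ is invertible. For Ass. 2.3, keep the original coordinates, move the origin to $\mu$, and use the inner product with matrix $(BB^\top)^{-1}$.

The leading coefficient of $Q_\tau$ is the least squared norm of a vector $v$ parallel to $\tau$ with $df_\tau(v)=1$. It is a rational function of $B$ and does not depend on $\mu$. If $\dim\tau>\dim\rho$, some such $v$ is not parallel to $\rho$. We can make $v$ arbitrarily short while fixing the inner product on the directions of $\rho$. The two leading coefficients are thus different rational functions. Fix any invertible $B$ outside the null set where two of them agree.

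The coefficients of each $Q_\tau$ are now polynomials in $\mu$. For (a) and (b), it suffices to find one $\mu$ for each required condition.

- For distinct live $\tau,\rho$ of equal dimension, Ass. 2.2(b) gives $t$ with $L_\tau(t)\ne L_\rho(t)$. Take $\mu\in L_\tau(t)\setminus L_\rho(t)$. Then $Q_\tau(t)=0<Q_\rho(t)$.
- For a chain, take $\mu\in L_{\tau_{k-1}}(0)\setminus L_{\tau_k}(0)$. Both polynomials in Ass. 2.3(b) are nonzero by the choice of $B$, and exactly one vanishes at $0$.

For (c), let $\mu$ avoid three finite families of hyperplanes: the bisectors of pairs of vertices, the affine hulls of walls, and the hyperplanes $\langle v-\mu,u-u^*\rangle=0$. Here $u\ne u^*$ are unit directions of edges leaving a vertex $v$.

Vertices then have distinct norms. An orthogonal map taking a wall $\omega$ onto a wall must fix each vertex $v$ of $\omega$, and then each edge direction of $\omega$ at $v$. Together with $v-\mu$, these directions span $\mathbb R^n$. The map is the identity. ∎

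### A.3 Proof for network functions (Theorem 3.3)

Call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb Q(\alpha)$. Almost every $\theta$ is generic.

Put $\kappa(+)=1$, $\kappa(-)=\alpha$ and $\kappa(0)=0$. Given a sign pattern $s$, replace the activation of each hidden neuron $i$ by multiplication by $\kappa(s_i)$. Let $u_i^s$ and $f^s$ be the resulting affine pre-activations and a fixed output coordinate. By induction over layers, the inputs with pattern $s$ form the set
$$\{z:\operatorname{sgn}u_i^s(z)=s_i\text{ for all }i\}.$$
The closures of these sets form a complex, since each neuron cuts the earlier cells by a continuous function that is affine on each of them.

Call $s$ *passing* if every hidden layer has a neuron with $\kappa(s_i)\ne0$. The pattern of a live cell is passing.

**Lemma A.6.** *For generic $\theta$, every output coordinate satisfies Ass. 2.2, and a region is live exactly when its pattern is passing.*

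*Proof.* If $s$ is passing, then $\partial f^s/\partial z_1$ is a nonzero polynomial in the weights. It does not vanish at a generic $\theta$, which proves the last claim.

*(a)* We show that any functions $u_i^s$ with a common zero have independent gradients. Otherwise there is a relation $\sum\lambda_i\nabla u_i^s=0$ with coefficients in the field generated by $\alpha$ and the weight matrices. The common zero gives $\sum\lambda_iu_i^s(0)=0$. Choose a deepest neuron $i$ with $\lambda_i\ne0$. Its bias occurs in this sum with coefficient $\lambda_i$, contradicting genericity.

Regions therefore have no zero signs and are simple. They contain no line, because the first weight matrix has rank $n$. So they have vertices.

*(b)* The graph over the cell with pattern $s$ has affine hull
$$\Lambda_s=\{(z,t):\ u_i^s(z)=0\text{ whenever }s_i=0,\ \ f^s(z)=t\}.$$
These equations are independent, and remain so if only the biases change. Suppose $\Lambda_s=\Lambda_{s^*}$ for distinct live cells. This is a condition on vanishing minors, so by genericity it persists for all biases.

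Choose $i$ with $s_i\ne s_i^*$. By symmetry, assume $s_i\ne0$. Add $1$ to the bias of $i$. From the bias of each unit $j$ in the next layer, subtract $\kappa(s_i)W_{ji}$, where $W_{ji}$ is the weight from $i$ to $j$. In pattern $s$, only $u_i^s$ changes, so $\Lambda_s$ stays fixed.

If $s_i^*=0$, the equation $u_i^{s^*}=0$ is shifted by $1$. If $s_i^*=-s_i$, then $f^{s^*}$ is shifted by $\kappa(s_i^*)-\kappa(s_i)$ times a sum over paths from $i$ to the output. This sum is nonzero because $s^*$ is passing and the weights are generic. In both cases $\Lambda_{s^*}$ moves, a contradiction.

*(c)* If $\alpha>0$, all regions are live and there are no atoms. Let $\alpha=0$, and let $s$ be the pattern of a dead wall between live regions. It has a single zero, at a neuron $i$ with bias $\beta$.

The function $f^s$ is the output on the adjacent region where $i$ is negative. So $\nabla f^s=\lambda\nabla u_i^s$ with $\lambda=\partial_1f^s/\partial_1u_i^s\ne0$, and the value on the wall is $f^s(0)-\lambda u_i^s(0)$. An atom has the form $f^{s^*}(0)$, a polynomial in $\theta$. If the two values were equal, they would be equal as rational functions of $\theta$.

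Multiply the incoming weights of $i$ by $x$, keeping $\beta$ fixed. The value on the wall becomes a constant minus $\lambda\beta/x$. This is not a polynomial in $x$, a contradiction. ∎

*Proof of part 1.* Regularity is a first-order condition over the reals, so the regular set is semialgebraic. For an invertible affine map $T$, precomposing the network with $T$ is a linear automorphism $\theta\mapsto\theta T$ of parameter space. By Lemma A.6 and Prop. 3.2, $\theta T$ is regular for almost every pair $(\theta,T)$. By Fubini, some fixed $T$ makes $\theta T$ regular for almost every $\theta$. The regular set therefore has full measure.

Now let $\theta$ be generic. If $\alpha>0$, every region is live, so $f_\theta$ is connected. If $\alpha=0$ and $L=1$, the live regions are those in some half-space $\{u_i\ge0\}$. The regions in one half-space are connected through walls. For $n\ge2$, any two of these half-spaces have non-parallel boundaries and so share a region. ∎

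*Proof of part 2.* Apply Lemma A.4 in both directions to each output coordinate $j$. The cell counts agree, so the signatures are isomorphic. Lemma A.5 gives $\hat f_j=f_j\circ O_j^\top$. The regions of $\hat f$ have vertices, so (3) forces $\hat n=n$.

For a live region $R$, the set $O_1R$ is a live region of every coordinate of $\hat f$. It thus equals $O_jS$ for some live region $S$. Then $O_j^\top O_1$ takes a wall onto a wall, and Ass. 2.3(c) gives $O_j=O_1$. ∎

This proof uses the equality of laws only to obtain isomorphic signatures in each coordinate.

### A.4 Proofs for the weights (Theorem 3.4 and Corollary 3.5)

We use standard facts about semialgebraic sets (Bochnak, Coste and Roy, 1998). Sets defined by first-order formulas over the reals are semialgebraic. Semialgebraic maps do not raise dimension, and a map with fibres of dimension at most $k$ lowers it by at most $k$. A semialgebraic subset of $\mathbb R^P$ is null exactly when its dimension is below $P$.

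*Proof of Thm. 3.4.* Let $P$ be the number of parameters, $h$ the number of hidden neurons, and $k=\dim\Gamma=h+\binom n2$. The regular set $\mathcal R$ and the output law are $\Gamma$-invariant. If $\theta\in\mathcal R\cap\Theta_0$ and $\hat\theta\in\mathcal R$ have the same law, Thm. 3.3 gives $\hat\theta\in\Gamma\theta$. It remains to exclude irregular competitors for almost every $\theta$.

*Step 1: some semialgebraic set $\mathcal N$ of dimension below $P-k$ meets every irregular orbit.* Rotate the input so that the top $n\times n$ block of the first weight matrix is lower triangular. Rescale so that each hidden bias lies in $\{0,\pm1\}$. The normalized parameters form a finite union of affine spaces of dimension $P-k$. There are three cases.

- If a hidden bias is zero, rescale that neuron so that its first incoming weight lies in $\{0,\pm1\}$. This removes a dimension.
- If the triangular block is singular, a diagonal entry vanishes. This also removes a dimension.
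- On the set $\mathcal S$ of remaining normalized parameters, the action map $\Gamma\times\mathcal S\to\mathbb R^P$ is finite-to-one. Hence $\dim(\mathcal S\setminus\mathcal R)+k\le\dim(\mathbb R^P\setminus\mathcal R)<P$.

Take $\mathcal N$ to be the union of the three resulting sets.

*Step 2: few $\theta$ share a law with a point of $\mathcal N$.* Let $\mathcal E$ be the set of pairs $(\theta,\hat\theta)\in(\mathcal R\cap\Theta_0)\times\mathcal N$ with the following property in each output coordinate. Every $Q_\tau$ is among the polynomials of $\hat f$, and every atom and finite endpoint of a range $f(\tau)$ lies in $\mathcal V(\hat f)$. The set $\mathcal E$ is semialgebraic. By Lemma A.4, it contains all such pairs with equal laws.

For fixed $\hat\theta$, these conditions allow only finitely many signatures for $\theta$. Indeed, its live cells are labelled by distinct polynomials from a finite list, and these determine the offsets up to sign. By the remark ending App. A.3, two points of $\mathcal R\cap\Theta_0$ with the same signatures compute the same function up to rotation. They therefore lie in one orbit.

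Each fibre of $\mathcal E\to\mathcal N$ thus has dimension at most $k$, and $\dim\mathcal E<P$. The projection of $\mathcal E$ to the $\theta$ coordinate is null. ∎

*Proof of Cor. 3.5.* By Thm. 3.3 and 3.4, it suffices to check that a generic $\theta$ is determined by its function. Let $A_i$ be the columns of $A$ and $w_i^\top$ the rows of $W$.

The function bends along $m$ distinct hyperplanes, so a competing network must use one neuron for each. After permuting and rescaling, $(\hat w_i,\hat b_i)=\pm(w_i,b_i)$. The jumps of the derivative give $\hat A_i=A_i$.

Let $J$ be the set of neurons with a minus sign. Since $\sigma(u)-\sigma(-u)=(1+\alpha)u$, equality of the functions requires $\sum_{i\in J}A_iw_i^\top=0$. For generic weights this forces $J=\varnothing$, and then $\hat c=c$. Finally, changing $c$ only translates the law, so identifiability does not depend on $c$. ∎

## B Example: connectedness is needed for deep ReLU networks

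Let $\sigma$ be the ReLU and $z\in\mathbb R^2$. The first hidden layer consists of
$$h_0=\sigma(z_1-1),\qquad h_1=\sigma(z_1+z_2-3),\qquad h_2=\sigma(z_1-z_2-3)$$
and the three neurons $h_i^*(z)=h_i(-z)$. The second hidden layer has pre-activations
$$y=-1+h_0-2h_1-2h_2-h_0^*-h_1^*-h_2^*,\qquad y^*(z)=y(-z).$$
The output is $\sigma(y)+\sigma(y^*)$.

If $y\ge0$, then $z_1\ge2$ and $z_1-2\ge2(z_1\pm z_2-3)$. So $z$ lies in the triangle
$$\Delta=\{z_1\ge2,\ z_1+2|z_2|\le4\}.$$
The same holds if the starred terms are deleted from $y$. On $\Delta$, the starred first-layer pre-activations are strictly negative. Also $y(3,0)=1$.

Under small changes of the parameters, the same argument gives a nearby triangle. For all nearby $\theta$ we thus have $f_\theta=c+g+g^*$, where $g$ and $g^*$ are nonzero bumps supported near $\Delta$ and $-\Delta$. The bump $g$ uses only the unstarred first-layer neurons, and $g^*$ only the starred ones.

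Apply a small rotation $O\ne I$ to the three unstarred weight vectors. The new network computes $c+g\circ O^\top+g^*$. The supports remain disjoint, so the output law is unchanged.

Now let $\theta$ be regular, and suppose the new function equals $f_\theta\circ U^\top$ for an orthogonal $U$. By Ass. 2.2(b), the live regions of both networks can be read off from their functions. They are the closures of the components of the set where the function is locally affine with nonzero gradient.

So $U$ takes a live region of $f_\theta$ onto a live region in the support of $g^*$, and Ass. 2.3(c) gives $U=I$. Then $g\circ O^\top=g$, and the same assumption gives $O=I$, a contradiction. Almost every $\theta$ in this open set therefore fails to be identifiable up to a single rotation.
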